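# THE NODE-EDGE WEIGHTED 2-EDGE CONNECTED SUBGRAPH PROBLEM: SEPARATION IN MINOR-CLOSED CLASSES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $G=(V,E)$ be an undirected graph with $n$ nodes and a root $r$, and consider the polytope of the 2-edge connected subgraphs through $r$, with variables on nodes and edges. Baïou and Correa introduced two families of valid inequalities for this polytope, separated them in polynomial time when $G$ is series-parallel, and asked about general graphs. We determine the complexity of this separation problem in every minor-closed class. It is polynomially solvable if the class omits some apex graph. This covers planar graphs, graphs on a fixed surface and graphs with no $K_5$ minor. In every other class it is NP-complete, already when $G-r$ is planar. For arbitrary graphs we also give a relaxation of size $|E|^{O(1)}n^{O(\log n)}$ that implies both families.

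*Key words and phrases.* Polyhedral Combinatorics, Separation, Graph Connectivity, Graph Minors.

## 1. Introduction

Let $G=(V,E)$ be a connected undirected graph on $n\ge2$ nodes, with weights on its nodes and edges, and let $r\in V$ be a *root*. Parallel edges are allowed. The *$r$-2-edge connected subgraph problem*, or $r$-2ECSP, asks for a 2-edge connected subgraph that contains $r$ and has least total weight.

The problem was introduced by Baïou and Correa [1]. It contains the Steiner problem of Monma, Munson and Pulleyblank [16]. In series-parallel graphs, the polytopes of the spanning and Steiner versions were described by Mahjoub [14] and by Baïou and Mahjoub [2]. An unrooted version with edge variables only was studied more recently by Bruckamp, Chimani and Juhnke [4].

Our notation is the following. The subgraph induced by $Z\subseteq V$ is $G(Z)$. For disjoint node sets $W$ and $U$, the set of edges between them is $(W,U)$, and $\delta(W)=(W,V\setminus W)$ is a *cut*. We write $x(F)=\sum_{e\in F}x_e$ and $y(Z)=\sum_{u\in Z}y_u$. A graph is an *apex graph* if it can be made planar by deleting at most one node. Parallel edges are ignored when we speak of minors and of classes of graphs.

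The polytope $r$-2ECSP$(G)$ is the convex hull of the 0-1 solutions of

$$x(\delta(W))\ge 2y_v\qquad\text{for all } W\subset V,\ r\in W,\ v\notin W, \tag{1}$$

$$0\le x_e\le y_u\le 1\qquad\text{for all } u\in V,\ e\in\delta(u). \tag{2}$$

A *barrier* for a node $v\ne r$ is a quadruple $(W,Z,U,F)$, where $W,Z,U$ partition $V$, $r\in W$, $v\in U$, and $F$ is the edge set of a forest in $G(Z)$. The set $Z$ may be empty. It is shown in [1] that the following inequalities are valid for every barrier and every edge $e$:

$$x(W,U)+2y(Z)-2x(F)\ge 2y_v, \tag{3}$$

$$x((W,U)\setminus\{e\})+y(Z)-x(F)\ge y_v. \tag{4}$$

These are inequalities (9) and (10) of [1]. There $F$ is a maximal forest, and $e\in(W,U)$ unless $(W,U)$ is empty, in which case the two inequalities coincide. These restrictions do not affect separation, since they can be met by enlarging $F$ and changing $e$ without decreasing the violation. Taking $Z=\emptyset$ in (3) gives (1). Let $P^*(G)$ be the polytope defined by (1)-(4).

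Baïou and Correa separate two subfamilies of (3) and (4) in arbitrary graphs. They conclude that (3) and (4) can be separated in polynomial time in series-parallel graphs, that is, in graphs with no $K_4$ minor. They end by asking what happens in general. We know of no later progress on this question, even for planar graphs.

This paper answers it for every minor-closed class. Section 2 shows that, for every graph, a relaxation at least as tight as $P^*(G)$ has an extended formulation of quasi-polynomial size. Section 3 contains the main result, Theorem 13: *separation of (3) and (4) is polynomial in each minor-closed class that omits an apex graph, and NP-complete in every other minor-closed class.* In particular, $K_4$ may be replaced by any fixed apex graph in the result of [1] and, unless P = NP, by no other graph. Section 4 lists some remaining questions.

## 2. The polytope $r$-2ECSP$(G)$

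We first record a property of the forest term in (3) and (4), and then use it to build the extended formulation.

2.1. **The forest term.** For a forest $F$ in $G(Z)$, put $\kappa(Z,F)=y(Z)-x(F)$. The next observation is from [1].

**Lemma 1.** *If $(x,y)$ satisfies (2), then $\kappa(Z,F)\ge0$, and $\kappa(Z,F)\ge y_u$ for every $u\in Z$.*

*Proof.* Root the trees of $(Z,F)$ so that $u$ is one of the roots. Then $\kappa(Z,F)$ is the sum of $y_w$ over the roots $w$ and of $y_w-x_{e(w)}$ over the other nodes, where $e(w)$ joins $w$ to its parent. Every term is nonnegative. □

2.2. **An extended formulation.** We combine Savitch's halving of paths [17] with Balas' description of a union of polytopes [3]. A similar passage from monotone formulas to linear programs goes back to Hrubeš [13].

For $a,b\in V$, let $Q_0(a,b)$ be the set of triples $(x,y,p)$, with $p\in\mathbb R^E$, that satisfy (2), $0\le p\le x$, $y_a=y_b=1$ and, if $a\ne b$, $p(\{a\},\{b\})\ge1$. Define

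$$Q_{j+1}(a,b)=\operatorname{conv}\bigcup_{c\in V}\big(Q_j(a,c)\cap Q_j(c,b)\big).$$

All points of $Q_j(a,b)$ satisfy (2), $0\le p\le x$ and $y_a=y_b=1$.

**Lemma 2.** *Let $W,Z,U$ partition $V$, with $a\in W$ and $b\in U$, and let $F$ be a forest in $G(Z)$. Then $p(W,U)+\kappa(Z,F)\ge1$ holds on $Q_j(a,b)$.*

*Proof.* For $j=0$ we have $p(W,U)\ge1$. For the induction step it is enough to consider a point of $Q_j(a,c)\cap Q_j(c,b)$. If $c\in U$, apply the hypothesis to $(a,c)$. If $c\in W$, apply it to $(c,b)$. If $c\in Z$, Lemma 1 gives $\kappa(Z,F)\ge y_c=1$. □

**Theorem 3.** *For every $G$ one can construct, in time $|E|^{O(1)}n^{O(\log n)}$, a linear system whose projection $Q(G)$ satisfies $r\text{-2ECSP}(G)\subseteq Q(G)\subseteq P^*(G)$.*

*Proof.* Let $j=\lceil\log_2n\rceil$ and $v\ne r$. Let $Q^0_v$ be defined by (2) and $y_v=0$. Let $Q^1_v$ be the set of $(x,y)$ for which there are vectors $p'$, $p''$ and $p^e$, $e\in E$, such that:

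- $(x,y,p)\in Q_j(r,v)$ for each of these vectors $p$;
- $p'+p''\le x$, and $p^e_e=0$ for all $e\in E$.

Put $Q(G)=\bigcap_{v\ne r}\operatorname{conv}(Q_v^0\cup Q_v^1)$.

The inequalities (3) and (4) for $v$ hold on $Q^0_v$ by Lemma 1. On $Q^1_v$, inequality (3) follows by adding the inequalities of Lemma 2 for $p'$ and $p''$, and (4) follows from the one for $p^e$. Hence $Q(G)\subseteq P^*(G)$.

Now let $(x,y)$ be a 0-1 solution of (1)-(2). If $y_v=0$, it lies in $Q_v^0$. Otherwise its subgraph has two edge-disjoint $r$-$v$ paths, with incidence vectors $p'$ and $p''$. Halving these paths repeatedly shows that $(x,y,p')$ and $(x,y,p'')$ lie in $Q_j(r,v)$. For $p^e$ take one of the two paths that avoids $e$. Thus $(x,y)\in Q^1_v$.

Finally, measure a system by its number of variables and constraints. Intersection adds sizes. By [3], the convex hull of the union of $n$ polytopes given by systems of size at most $s$ is the projection of a system of size $O(ns)$. All variables can be kept between 0 and 1, so empty polytopes cause no difficulty, and the coefficients remain $0,\pm1$. Therefore $Q_j(r,v)$ has size $|E|\,n^{O(\log n)}$, and the bound follows. □

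## 3. Separation

Inequalities (2) can be checked directly, so let $(x,y)$ be a rational point satisfying them. Given $v\ne r$ and capacities $d\in\mathbb Q_+^E$, the *minimum barrier problem* is to find a barrier for $v$ of least *cost*

$$d(W,U)+\kappa(Z,F).$$

With $d=x/2$, an inequality (3) for $v$ is violated exactly when the minimum is less than $y_v$. For (4), take $d=x$ except that $d_e=0$, and try every $e$.

In this problem we may assume that $G$ is simple: replace parallel edges by one edge having the sum of their capacities and the largest of their $x$-values. Moreover, some optimal barrier has $G(W)$ connected, because the components of $G(W)$ not containing $r$ can be moved to $U$.

3.1. **Schemes.** We describe cuts by parity conditions, as in the homological approach to minimum cuts on surfaces [5]. We then use the treewidth of an optimal solution instead of that of $G$, an idea that appears for other problems in [6] and [10].

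Let $M$ be obtained from $G$ by adding edges, possibly parallel ones. Let $\mathcal C$ be a family of subsets of $E(M)$, called *checks*. Take $W\subseteq V$ and a forest $F$ in $G(V\setminus W)$. For $e\in\delta_M(W)$, let $\Lambda_e$ consist of the end of $e$ outside $W$ and the checks containing $e$. The *trace* $L(W,F)$ is the graph on $(V\setminus W)\cup\mathcal C$ formed by the edges of $F$ and a clique on each $\Lambda_e$.

The pair $(M,\mathcal C)$ is a *$k$-scheme* for $G$ if:

- (S1) a set of edges is a cut of $M$ if and only if it meets every check in an even number of edges;
- (S2) every edge of $M$ belongs to at most $k$ checks;
- (S3) $L(W,F)$ has treewidth at most $k$ whenever $G(W)$ is connected and $F$ is a forest in $G(V\setminus W)$.

Conditions (S1) and (S2) ask for a sparse generating set of the cycle space; see [11] for such sets in minor-closed classes. Most of our work concerns (S3).

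Fix a $k$-scheme and an $r$-$v$ path $\Pi$ in $G$, and give capacity 0 to the added edges. We use vectors indexed by *ports* of two kinds.

- The *parity ports* are the checks and $\Pi$. Their values are 0 and 1, added modulo 2.
- The *node ports* are the pairs $(u,i)$ with $u\in V\setminus\{r,v\}$ and $0\le i<n$. Their values are 0, 1 (*requested*) and 2 (*supplied*). The sum of two values is their maximum.

An *atom* is one of the following vectors, with the indicated cost. The ports named must exist, and all other entries are 0.

- A *root atom* supplies $(u,0)$ and costs $y_u$.
- A *tree atom*, for $wu\in E$, requests $(w,i-1)$, supplies $(u,i)$ and costs $y_u-x_{wu}$.
- A *paid atom*, for $e\in E(M)$, has value 1 at the parity ports containing $e$ and costs $d_e$.
- A *free atom*, for $e\in E(M)$ and an end $u$ of $e$, has the same parity values, requests $(u,i)$ and costs 0.

All costs are nonnegative. A multiset of atoms is *feasible* if its sum is 1 at $\Pi$, 0 at every check, and different from 1 at every node port.

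**Lemma 4.** *From a feasible multiset one can compute a barrier for $v$ of no greater cost.*

*Proof.* Let $D$ be the set of edges having an odd total number of paid and free atoms. By (S1), $D=\delta_M(W')$ for some $W'$ containing $r$. Since $|D\cap\Pi|$ is odd, $v\notin W'$.

Let $Z$ be the set of nodes $u$ such that some $(u,i)$ is supplied. Let $i(u)$ be the least such $i$, and select an atom supplying $(u,i(u))$. If it is a tree atom for $wu$, feasibility gives $w\in Z$ and $i(w)<i(u)$. So the selected tree atoms define a forest $F$ in $G(Z)$, and the selected atoms cost $\kappa(Z,F)$ in total.

Put $W=W'\setminus Z$ and $U=V\setminus(W'\cup Z)$. An edge of $(W,U)$ belongs to $D$. It has no end in $Z$, hence no free atom, so it has a paid atom. These paid atoms cover the cost $d(W,U)$. □

**Lemma 5.** *For fixed $k$, the minimum barrier problem is solvable in polynomial time when a $k$-scheme is given.*

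*Proof.* We use a recursion of the Dreyfus–Wagner type [7]. A *state* is a vector with at most $k+2$ nonzero entries. The number $s$ of states is polynomial. Start with the zero vector, at cost 0, and the atoms, at their costs. Derive further states by two rules:

(i) add two derived states and their costs, provided the sum is a state;

(ii) in a derived state, replace an entry 2 by 0, at no cost.

The *goal* is the state with 1 at $\Pi$ and 0 elsewhere.

Since costs are nonnegative, a cheapest derivation need not repeat a state along a branch. Thus $s$ rounds, each applying both rules in all possible ways, find a cheapest derivation of the goal. With each state we keep the multiplicities of the atoms used. They are at most $2^s$, so all numbers have polynomial length.

By induction, the sum of the atoms in a derivation agrees with the derived state, except at some node ports where that sum is 2. A derivation of the goal therefore gives a feasible multiset, and Lemma 4 gives a barrier of no greater cost.

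It remains to derive the goal at the cost of an optimal barrier $(W,Z,U,F)$ with $G(W)$ connected. Root the trees of $(Z,F)$ and let $\ell(u)$ be the depth of $u$. For $u\in Z$, take the root atom or the tree atom of its parent edge that supplies $(u,\ell(u))$. For $e\in\delta_M(W)$, let $u$ be its end outside $W$. Take the free atom requesting $(u,\ell(u))$ if $u\in Z$, and the paid atom otherwise. These atoms form a feasible set with the same cost as the barrier.

Take a rooted tree decomposition of $L(W,F)$ of width at most $k$. Delete the nodes of $U$, replace each $u\in Z$ by $(u,\ell(u))$, and add $\Pi$ to every bag. The nonzero ports of each chosen atom lie in a common bag; assign the atom to one such bag.

Process the bags from the leaves upwards. At each bag, add its atoms and the states received from its children. All partial sums vanish outside the bag, so they are states. A port absent from the parent bag has now received all its atoms. Its value is 0 or 2, and rule (ii) makes it 0. Doing the same at the root for all ports other than $\Pi$ gives the goal. □

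3.2. **Graphs excluding an apex minor.** In a tree decomposition $(T,(V_t))$, the *adhesion set* of an edge $tt'$ of $T$ is $V_t\cap V_{t'}$. We use the following structure theorem. It is the case of an apex graph in Theorem 12 of Dvořák and Thomas [8], together with the algorithmic remark that follows it there.

**Theorem 6** ([8]). *For every apex graph $X$ there are an integer $h$ and a polynomial time algorithm with the following property. Given a simple graph $G$ with no $X$ minor, it finds a tree decomposition $(T,(V_t))$ and simple graphs $H_t\supseteq G(V_t)$ on $V_t$, called pieces, such that the adhesion sets at $t$ are cliques of $H_t$. Each piece $H$ comes with the following structure.*

(a) *For a set $A$ of at most $h$ nodes, $H-A$ is the union of a possibly empty graph $H_0$, embedded in a surface $\Sigma$ of Euler genus at most $h$, and at most $h$ pairwise node-disjoint graphs, called vortices.*

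(b) *Each vortex meets $H_0$ in its boundary nodes $u_1,\dots,u_m$ and has a path decomposition $B_1,\dots,B_m$ with $u_i\in B_i$ and $|B_i|\le h$. A closed disc of $\Sigma$ meets $H_0$ exactly in $u_1,\dots,u_m$, which lie in this order on its boundary. These discs are pairwise disjoint.*

(c) *Every neighbor of a node of $A$ lies in $A$ or in a vortex.*

(d) *Every triangle of $H_0$ bounds a face homeomorphic to an open disc.*

We also use Eppstein's theorem [9] that the treewidth of a connected graph is bounded by a function of its Euler genus and its diameter. Below, "bounded" and $O(1)$ refer to bounds depending only on $X$.

We make three preparations. First, if $H_0$ contains $K_4$, then the four faces given by (d) close up to form $\Sigma$, so $H_0=K_4$. The piece then has bounded size, and we move all its nodes to $A$. So we may assume that $H_0$ contains no $K_4$.

Second, root $T$. If two children of a node have the same adhesion set, make one of them a child of the other. This preserves the stated properties and increases the sum of the depths. After polynomially many steps, the children of each node have distinct adhesion sets.

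Third, by (a) and (b), the subgraphs of a piece have bounded average degree. Order the nodes of each piece so that each node has $O(1)$ later neighbors. In particular, adhesion sets have bounded size.

We now construct the scheme. For each vortex of a piece $H=H_t$, put $Y_i=A\cup B_i$ and add the following new edges:

- a *rim edge* $\rho_i=u_iu_{i+1}$ for $1\le i<m$, drawn along the boundary of the disc;
- a *spoke* $s_{i,b}$ joining $u_i$ to $b$, for each $i$ and each $b\in Y_i\setminus\{u_i\}$.

The symbol $s_{i,u_i}$ is to be omitted wherever it occurs. Let $H^+$ be the embedded graph formed by $H_0$ and the rim edges. Let $M_t$ be $H$ together with all rim edges and spokes. Let $M$ be the union of the $M_t$, with their edge sets kept disjoint. Identify each edge of $G$ with one of its copies in a piece.

There are four kinds of checks.

- *Face checks.* For each face of $H^+$, take the edges having exactly one side in that face.
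- *Vortex checks.* For $b\in Y_i\cap Y_{i+1}$, take $\{s_{i,b},\rho_i,s_{i+1,b}\}$. For each edge $ab$ of $H$ that is neither in $H_0$ nor inside $A$, choose one set $Y_i$ containing $a$ and $b$, which exists by (b) and (c), and take $\{ab,s_{i,a},s_{i,b}\}$. In both cases $i$ is the *index* of the check.
- *Extra checks.* Take a smallest family of even subgraphs of $M_t$ that, with its face and vortex checks, generates the cycle space of $M_t$ over GF(2).
- *Link checks.* Let $t'$ be a child of $t$, with adhesion set $S$, and let $u$ be the first node of $S$ in the order of $H_t$. For each $w\in S\setminus\{u\}$, take the pair formed by the copies of $uw$ in $H_t$ and $H_{t'}$.

The construction takes polynomial time, the extra checks being found by Gaussian elimination.

**Lemma 7.** *Each piece has $O(1)$ extra checks. Condition (S1) holds, and (S2) holds with bounded $k$.*

*Proof.* Consider an even subgraph of $M_t$. By adding vortex checks of the second type, remove all edges of $H$ that are neither in $H_0$ nor inside $A$. For a given vortex and node $b$, the indices with $b\in Y_i$ form an interval. So checks of the first type replace all spokes $s_{i,b}$ by rim edges and one prescribed spoke. If $b=u_j$ is a boundary node, prescribe $s_{j,b}$, so that no spoke remains. If $b$ is a vortex node outside $H_0$, its prescribed spoke is the only edge that can remain at $b$, and it is absent by parity.

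The resulting subgraph uses only edges of $H^+$ and a fixed set of at most $|A|^2+h|A|$ other edges. The face checks generate the even subgraphs of $H^+$ that are null-homologous over GF(2). These form a subspace of codimension at most the Euler genus of $\Sigma$. Hence $O(1)$ extra checks suffice.

Every edge lies in at most two face checks and in $O(1)$ vortex checks. An edge of $H_t$ lies in at most one link check with the parent of $t$. If it lies in a link check with a child, the adhesion set consists of its earlier end and some later neighbors of that end. There are $O(1)$ such sets, and each belongs to at most one child. This proves (S2).

All checks are even subgraphs, so they meet every cut evenly. Conversely, suppose $D$ meets all checks evenly. Then $D\cap E(M_t)=\delta_{M_t}(W_t)$ for some $W_t\subseteq V_t$. By the link checks, the sets $W_t$ and $W_{t'}$ of adjacent pieces are equal or complementary on their adhesion set. Complementing from the root downwards makes them agree. Then $D=\delta_M(\bigcup_tW_t)$. □

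**Lemma 8.** *Condition (S3) holds with bounded $k$.*

*Proof.* Let $G(W)$ be connected and let $F$ be a forest in $G(V\setminus W)$. We reduce to one piece, draw the relevant part of the trace in its surface, and then restore the vortices.

*Reduction to one piece.* The nodes $t$ with $V_t\cap W\ne\emptyset$ form a subtree $T_W$. The adhesion set of each edge of $T_W$ meets $W$. Call the components of $T-T_W$ *pendant branches*. Their pieces contain no node of $W$ and no edge of $\delta_M(W)$.

For $t\in T_W$, let $F_t$ be the set of edges of $F$ lying in $H_t$ or in a pendant branch attached to $t$. For an edge $tt'$ of $T_W$ with adhesion set $S$, let $\Lambda_{tt'}$ consist of $S\setminus W$ and the link checks of $tt'$ contained in $\delta_M(W)$. Let $L_t$ be formed by $F_t$, the cliques $\Lambda_e$ with $e\in\delta_M(W)\cap E(M_t)$, and a clique on each $\Lambda_{tt'}$.

The graphs $L_s$ on opposite sides of an edge $tt'$ of $T_W$ share only elements of $\Lambda_{tt'}$. So, apart from isolated nodes, $L(W,F)$ is a subgraph of a clique-sum of the $L_t$. It suffices to bound the treewidth of one $L_t$.

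Write $H=H_t$ and fix $w_0\in W\cap V_t$. Since adhesion sets are cliques, $W\cap V_t$ induces a connected subgraph of $H$.

Let $N$ consist of the boundary nodes and their neighbors in $H_0$. Let $R$ be the union of $N$, $A$ and the node sets of the vortices. A clique of $H$ is *near* if it is contained in $R$, and *far* otherwise. By (c), a node outside $R$ has no neighbor in $A$ or in a vortex. Hence a far clique is a clique of $H_0$ without boundary nodes. It is a node, an edge, or a triangle bounding a face of $H^+$.

For a clique $S$ of $H$ disjoint from $W$, let $F_S$ be the set of edges of $F_t$ in pendant branches with adhesion set $S$. If $S$ is an edge of $H$ belonging to $F_t$, include that edge too. The sets $F_S$ partition $F_t$. A component of $F_S$ meets the rest of $L_t$ only in nodes of $S$.

*An embedded graph.* Subdivide each edge $e$ of $H^+$ by a node $z_e$. In each face $f$, place a node $z_f$ joined to all old and new nodes on its boundary. Call this embedded graph $J^*$. For a far edge or triangle $S$, let $z_S$ be the node on that edge or in a face that the triangle bounds. The *hub* of a vortex is the node of the face containing the interior of its disc.

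Let $J\subseteq J^*$ consist of the nodes of $H_0$ outside $W$ and the following parts:

- (J1) the subdivision of $H^+(N)$, the hubs with their edges to the boundary nodes of their vortices, and $w_0$ if it belongs to $H_0$;
- (J2) for each edge $e$ of $H^+$ in $\delta_M(W)$, the edges from $z_e$ to the end of $e$ outside $W$ and to the face nodes on its two sides;
- (J3) for each far clique $S$ disjoint from $W$ such that a component of $F_S$ contains at least two nodes of $S$, the edges from $z_S$ to those nodes.

The component in (J3) is unique because $|S|\le3$. The edges of (J3) form a forest, since a cycle among them would give a closed trail in $F$. Call the nodes of (J1) and the nodes $z_e$ of (J2) *anchors*. Deleting the anchors from $J$ leaves a forest.

We claim that $J$ has bounded treewidth. This is clear if there are no anchors. Otherwise, obtain $J'$ by placing in each face of $J$ a node joined to all nodes on its boundary. This graph is still embedded in $\Sigma$. Call the hubs, and $w_0$ if present, *centers*. Every node of (J1) is within distance 4 of a center, and every node of $N$ is within distance 3.

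Consider an anchor $z_e$ not in (J1), and let $u$ be the end of $e$ in $W$. Follow a path of $H(W\cap V_t)$ from $u$ to $w_0$, stopping at its first node $u'$ in $R\cup\{w_0\}$. Each edge traversed has an end outside $R$, so it belongs to $H_0$. Thus $u'$ is a node of $H_0$ lying in $N\cup\{w_0\}$. The corresponding path of $J^*$ from $z_e$ through $u$ to $u'$ has no edge and no internal node in $J$. Hence $z_e$ and $u'$ lie on a common face of $J$. So in $J'$ every anchor is within distance 5 of a center.

Every face of $J$ has an anchor on its boundary. Otherwise its boundary would be a forest separating that face from the anchors, and a forest does not separate a surface. Therefore $J'$ is covered by at most $h+1$ balls of radius 7. Its components have bounded diameter, and the claim follows from [9].

*A tree decomposition of $L_t$.* Associate with each node $z$ of $J$ a set $\beta(z)$ of bounded size.

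- For a non-boundary node $u$ of $H_0$, let $\beta(u)=\{u\}$. For a boundary node, let $\beta(u_i)=B_i\cup\{u_{i-1},u_{i+1}\}$, omitting undefined terms.
- The set $\beta(z_e)$ contains the ends of $e$ adjacent to $z_e$ in $J$. If $e=\rho_i$, it also contains $B_i\cup B_{i+1}$. If $e\in\delta_M(W)$, it also contains the face and link checks through $e$.
- The set $\beta(z_f)$ contains the check of $f$ and the nodes joined to $z_f$ in (J3). It also contains $\Lambda_{tt'}$ whenever $z_f=z_S$ for a far triangle $S$ that is the adhesion set of an edge $tt'$ of $T_W$. There are at most two such $t'$.

For each element, the nodes $z$ whose sets contain it induce a connected subgraph of $J$. Indeed, a face check occurs at $z_f$ and at some of its neighbors. A link check occurs at $z_e$ and at some of its neighbors. A node $w$ of $H_0$ occurs at $w$, at some of its neighbors, and possibly at nodes $z_S$ with $w\in\Lambda_{tt'}$. Such a $z_S$ is adjacent to $z_e$, where $e$ joins $w$ to $S\cap W$, and $w\in\beta(z_e)$. The remaining occurrences of a vortex node form a subpath of the subdivided rim, which contains the node itself if it is a boundary node.

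Take a tree decomposition of $J$ of bounded width, with one empty bag if $J$ is empty. Replace each $z$ by $\beta(z)$, and add $A$ and the extra checks of the piece to every bag. Bags have bounded size, and each element occupies a subtree. The ends of every edge of $H(R)$ share a bag. By the Helly property of subtrees, every near clique lies in a bag.

Next, let $C$ be a vortex check of the piece, or a link check with an edge in $H(R)$. Add $C$ to every bag containing its node set $V(C)$. These bags form a nonempty subtree; for a vortex check of index $i$ this holds because $V(C)\subseteq A\cup\beta(u_i)$. If $C$ was already present, it is a link check in some $\beta(z_e)$ that also contains $V(C)$, so its bags still form a subtree. Each node set equals $V(C)$ for only $O(1)$ of these checks. For link checks this follows from (S2). For vortex checks, there are $O(1)$ of index $i$, and all contain $u_i$. So the width remains bounded.

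We verify that every clique $\Lambda_e$ of $L_t$ now lies in a bag. If $e$ is in $H^+$, use a bag containing $\beta(z_e)$. If $e$ is a spoke $s_{i,b}$, or an edge of $H$ whose vortex check has index $i$, use a bag containing $\beta(u_i)$. If $e$ is inside $A$, use any bag.

The same holds for $\Lambda_{tt'}$, with adhesion set $S$. If $S$ is near, use a bag containing $S$. If $S\subseteq W$, then $\Lambda_{tt'}$ is empty. Otherwise $S$ is a far edge $e$ and $\Lambda_{tt'}\subseteq\Lambda_e$, or $S$ is a far triangle and $\Lambda_{tt'}\subseteq\beta(z_S)$.

Finally, consider a component of some $F_S$. Its nodes in $S$ share a bag, since either $S$ is near, or there is at most one such node, or they all belong to $\beta(z_S)$. Take a tree decomposition of width 1 of the component, add these nodes to all its bags, and attach it to that bag. Doing so for all components gives a decomposition of bounded width covering $L_t$. □

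**Theorem 9.** *For every fixed apex graph $X$, inequalities (3) and (4) can be separated in polynomial time in graphs with no $X$ minor. Linear optimization over $P^*(G)$ is also polynomial in these graphs.*

*Proof.* Lemmas 7 and 8 give a $k$-scheme with $k$ depending only on $X$. Lemma 5 then solves each of the $O(n|E|)$ minimum barrier problems needed. The last assertion follows from the polynomial equivalence of separation and optimization [12]. □

3.3. **Apex graphs.** Deciding whether a simple 2-connected cubic plane graph $\Gamma$ has a stable set of size $q$ is NP-complete [15]. Let $\Gamma$ have $\nu$ nodes and $m$ edges, with $1\le q\le\nu$. We construct a point that violates (3) or (4) exactly when such a set exists. Its values decrease geometrically away from the outer face, so that a barrier gains nothing by enclosing a part of $\Gamma$.

The dual of $\Gamma$ is connected. So we can order the edges $e_1,\dots,e_m$ in such a way that each lies on the outer face or on a face containing an earlier edge. Put $\gamma_i=2\nu\,5^{m-i}$ and $\sigma=\sum_i\gamma_i$. Then

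$$\tfrac12\gamma_i-\nu=2\sum_{j>i}\gamma_j. \tag{5}$$

The nodes of $G$ are the root $r$, the nodes of $\Gamma$, two *terminals* for each edge $e_i$, and one node for each face. The node of the outer face is $v$. Define

$$\begin{array}{ll}
y_\tau=\gamma_i&\text{for both terminals }\tau\text{ of }e_i,\\
y_u=2\sum_{i:\,u\in e_i}\gamma_i-1&\text{for }u\in V(\Gamma),\\
y_f=\gamma_i&\text{for an inner face }f\text{ whose first edge is }e_i,\\
y_r=y_v=2\sigma-q+1.&
\end{array}$$

The edges of $G$ come in *bundles* of parallel edges. For a bundle between $a$ and $b$, write $\mu=\min\{y_a,y_b\}$.

- Join each terminal of $e_i$ to $r$ and to both ends of $e_i$. Each of these bundles has two edges, of value $x=\mu=\gamma_i$.
- Join each face node to the nodes of $\Gamma$ on that face. Each of these bundles has $4\nu$ edges, of value $x=\mu/(2\nu)$.

The graph $G$ is 2-edge connected and $G-r$ is planar. The largest $y$-value is $y_r=y_v$, so dividing all values by $y_r$ gives a point satisfying (2). Since (1), (3) and (4) are homogeneous, we work with the unscaled values. A set $Z$ *separates* $r$ from $w$ if it contains neither node and meets every path between them.

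**Lemma 10.** *If a barrier $(W,Z,U,F)$ for $w$ gives a violated inequality (3) or (4), then some $Z'\supseteq Z$ separates $r$ from $w$ and satisfies $\kappa(Z',F)<y_w$.*

*Proof.* A bundle has total value $2\mu$, and at least $\mu$ after one edge is removed. In both cases we get $\sum\mu+\kappa(Z,F)<y_w$, the sum being over the bundles between $W$ and $U$. Each of them has $\mu<y_w\le y_r$, so it has an end of value $\mu$ different from $r$ and $w$. Add one such end of each bundle to $Z$. □

**Lemma 11.** *Suppose $Z$ separates $r$ from $w$, $F$ is a forest in $G(Z)$, and $\kappa(Z,F)<y_w$. Then $\Gamma$ has a stable set of size $q$, and $F\ne\emptyset$.*

*Proof.* By Lemma 1, $v\notin Z$. Let $I=Z\cap V(\Gamma)$, and let $U$ be the component of $G-Z$ containing $w$. Let $a_i$ and $b_i$ be the numbers of terminals and of ends of $e_i$ in $Z$. Let $F_i$ be the set of edges of $F$ between these nodes, and put $\varphi_i=a_i+2b_i-|F_i|$. Since $|F_i|\le\min\{a_ib_i,3\}$,

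$$\varphi_i=a_i\ \text{ if }b_i=0,\qquad\varphi_i\ge2\ \text{ if }b_i=1,\qquad\varphi_i\ge3\ \text{ if }b_i=2.$$

If an end of $e_i$ lies in $U$, then $a_i=2$, because both terminals are adjacent to $r$. Hence $\varphi_i\ge2$ whenever $e_i$ has an end in $Z\cup U$.

The forest uses at most one edge of each bundle, so its edges at a face node $f$ have total value at most $y_f/2$. It follows that

$$\kappa(Z,F)\ \ge\ \sum_{i=1}^m\gamma_i\varphi_i-|I|+\frac12\sum_{\text{faces }f\in Z}y_f. \tag{6}$$

We first show that $w=v$. The node $w$ is not a terminal, since terminals are adjacent to $r$. Suppose $w\in V(\Gamma)$. Then $\varphi_i\ge2$ for the edges at $w$. Every node of $I$ is on an edge not incident with $w$, and $\gamma_i\varphi_i\ge b_i$ always. So the edges not at $w$ contribute at least $|I|$ to (6), which gives $\kappa(Z,F)>y_w$. Suppose $w$ is an inner face with first edge $e_i$. The ends of $e_i$ lie in $Z\cup U$, so (6) gives $\kappa(Z,F)\ge2\gamma_i-\nu\ge y_w$. Both cases contradict the hypothesis.

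Thus $w=v$. We prove by induction on $i$ that $\varphi_i=2$ and that both faces of $e_i$ belong to $U$. By the order of the edges and the induction hypothesis, one face of $e_i$ is in $U$. So both ends of $e_i$ are in $Z\cup U$, and $\varphi_i\ge2$. Let $f$ be the other face. If $f\in Z$, then $f$ is an inner face with no earlier edge, so $y_f=\gamma_i$. Consequently, if $\varphi_i\ge3$ or $f\in Z$, then (5) and (6) give

$$\kappa(Z,F)\ge2\sum_{j\le i}\gamma_j+\tfrac12\gamma_i-\nu=2\sigma\ge y_v,$$

a contradiction. So $\varphi_i=2$ and $f\notin Z$. Then $b_i\le1$, some end of $e_i$ is in $U$, and therefore $f\in U$. This completes the induction.

We have also obtained $b_i\le1$ and $a_i=2$ for all $i$. So $I$ is stable, and (6) gives $2\sigma-|I|<2\sigma-q+1$, that is, $|I|\ge q$. Finally, an edge $e_i$ with an end in $I$ has $2=\varphi_i=4-|F_i|$, so $F\neq\emptyset$. □

**Theorem 12.** *It is NP-complete to decide whether a rational point satisfying (1) and (2) violates an inequality (3). The same holds for (4), and for the two families together. This remains true when $G$ is simple and 2-edge connected and $G-r$ is planar.*

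*Proof.* A violated inequality is a certificate, so these problems are in NP. The construction above has polynomial size, since its numbers have $O(m)$ bits.

Let $I$ be a stable set of size $q$. Take $W=\{r\}$, and let $Z$ consist of $I$ and all terminals. Let $F$ contain one edge of each bundle between $I$ and the terminals. This is a disjoint union of stars. We have $(W,U)=\emptyset$ and $\kappa(Z,F)=2\sigma-q<y_v$, so both (3) and (4) are violated.

Conversely, by Lemmas 10 and 11, a violated inequality (3) or (4) yields a stable set of size $q$ and has $F\ne\emptyset$. In particular, (1) always holds.

To make $G$ simple, subdivide each edge $e$ by a node $z_e$, and give value $x_e$ to $z_e$ and to both halves. The barrier above extends to the new graph with the same violation. For this, put $z_e$ in $Z$ and both halves in the forest when $e\in F$, put $z_e$ in $W$ when $e\in\delta(r)$, and put $z_e$ in $U$ otherwise.

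Now take a violated inequality (3) or (4) in the subdivided graph. Suppose its right-hand side refers to a node $z_e$. No end of $e$ is in $Z$, by Lemma 1. The ends are not both in $W$, since the two halves of $e$ would then suffice to satisfy the inequality. So some end is in $U$. Its $y$-value is at least $x_e$, and we may use it on the right-hand side instead.

Restrict the partition to the old nodes, and keep $e$ in the forest when both its halves were there. In (4), omit the edge one of whose halves was omitted. A node $z_e\in Z$, together with its forest edges, contributed $-x_e$ to $\kappa$ if $e$ is kept, and a nonnegative amount otherwise. If $e$ joins $W$ to $U$, then either one of its halves did, or $z_e\in Z$ contributed $x_e$ to $\kappa$. So the left-hand side does not increase, and we obtain a violated inequality in $G$. An empty $Z$ stays empty, so (1) also holds in the subdivided graph. □

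Putting the two halves together gives the main result.

**Theorem 13.** *Let $\mathcal G$ be a fixed minor-closed class of graphs. If some apex graph is not in $\mathcal G$, then the separation problem for (3) and (4) is solvable in polynomial time on $\mathcal G$. Otherwise, deciding whether one of these inequalities is violated is NP-complete on $\mathcal G$, even for points satisfying (1) and (2).*

*Proof.* If an apex graph $X$ is not in $\mathcal G$, then no member of $\mathcal G$ has an $X$ minor, and Theorem 9 applies. Otherwise $\mathcal G$ contains all the graphs of Theorem 12. □

**Corollary 14.** *Inequalities (3) and (4) can be separated in polynomial time in planar graphs and in graphs embeddable in any fixed surface. In graphs with no $K_t$ minor, the problem is polynomial for $t\le5$ and NP-complete for $t\ge6$.*

*Proof.* The graphs $K_5$ and $K_{3,s}$ are apex graphs, and $K_{3,s}$ does not embed in a given surface when $s$ is large. No apex graph has a $K_6$ minor. □

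## 4. Concluding remarks

Among minor-closed classes, and assuming P ≠ NP, the inequalities of Baïou and Correa can be separated in polynomial time exactly when an apex graph is excluded. In those classes the lower bound given by $P^*(G)$ is computable in polynomial time. In arbitrary graphs, Theorem 3 gives a bound that is at least as good in quasi-polynomial time. This does not conflict with Theorem 12, because an inequality separating a point from $Q(G)$ need not be of the form (3) or (4). The other question of [1], on a complete description of $r$-2ECSP$(G)$ in series-parallel graphs, is not treated here.

Three questions remain. The exponent in Theorem 9 depends on the excluded graph; can it be made an absolute constant? The reduction in Theorem 12 uses values with exponentially large ratios; is the problem strongly NP-complete in apex graphs? Finally, *is there always a polytope between $r$-2ECSP$(G)$ and $P^*(G)$ with an extended formulation of polynomial size?*
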